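# A Patience Threshold for Distributed Learning in Coalitional Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Coalition Proposal algorithm of Hamed and Shamma reaches a core solution of a transferable utility game with probability one, provided one exists on the discretization grid. This result gives no rate, and it does not locate the aspirations when the core is empty. We answer both questions for a variant that uses the same information: an agent without a coalition lowers its aspiration $\theta$ times as often as it proposes any given coalition. Let the values lie on a grid of width $\delta$, let values and initial aspirations be at most one, and let $M$ measure the size of the list of proposable coalitions. Fix $0<\theta\le1$. In every such game, after time polynomial in $M$ and $1/\delta$, the aspirations satisfy the constraints of the *aspiration core* with expected error $\mathrm{poly}(M)\,\delta\log(2/\delta)$. If some core solution leaves slack $\gamma$ on every listed coalition it does not use, and $\delta\le\gamma/\mathrm{poly}(M)$, an *exact* core solution is reached in expected time $\mathrm{poly}(M)/(\gamma\delta)$. The value $\theta=1$ is sharp. For every $\theta>1$, there are games with such slack in which the dynamics stay away from the core for a time exponential in $M$. The original algorithm needs time exponential in $1/\delta$ in an eight-player strictly convex game.

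## I. INTRODUCTION

Microgrids that trade power, robots that share tasks, and traders in a market must decide who works with whom and how the proceeds are divided. A core solution settles both questions so that no group gains by leaving. A distributed process for finding one should be fast. It should also behave predictably when no core solution exists, since the agents cannot check this in advance.

For general transferable utility (TU) games, the best reply process in [1], the aspiration dynamics in [2], and the Coalition Proposal algorithm of Hamed and Shamma [3] come with guarantees of eventual absorption in a non-empty core. The proof in [3] waits for one favorable sequence of proposals, so it gives no polynomial bound. For an empty core, [2] and [3] prove that the dynamics never settle. The simulations in [3], where about half of the instances have an empty core, suggest that the aspirations nevertheless stay in a small region.

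Polynomial bounds are known when all coalitions are pairs. The dynamics in [4] use a market-wide sentiment variable. Those in [5] and [6] are proved fast in markets for a homogeneous good. The authors in [7] obtain bounds polynomial in the inverse gap of the matching linear program, for a message-passing process in which pairs form only at the end. These analyses rely on the bilateral structure.

For games with an empty core, Cross [8] and Bennett [9] proposed the aspiration core: the payoff vectors of least total that no coalition can block. It equals the set of core allocations when there are any. The demand adjustment processes in [10] and [11] lead to the larger set of all aspirations, and the perturbations in [11] favor a different refinement of that set.

We show that one ratio governs both speed and behavior under an empty core. In [3], an unattached agent concedes after every failed proposal. We instead let it concede $\theta$ times, on average, per trial of any one given coalition.

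- For $0<\theta\le1$, the aspirations approach the aspiration core in every game with values on the grid, up to an error that vanishes with the grid width (Theorem 1).
- For $0<\theta\le1$, if the game has a stability margin and the grid is fine enough, an exact core solution is reached in polynomial expected time (Theorem 2). This includes the optimal partition, with coalitions of any size.
- For every $\theta>1$, both polynomial guarantees fail (Theorem 3). The original algorithm can also be exponentially slow (Theorem 4).

Here "polynomial" refers to the size of the list of proposable coalitions, the number of grid levels, and $1/\theta$. If all coalitions are proposable, the list itself is exponential in the number of players.

The key observation is that patient dynamics perform stochastic subgradient descent on the Bondareva–Shapley linear program, and that the changing coalition structure always contributes a term of the favorable sign. Centralized subgradient methods for the core appear in [12]. We also adapt the last-iterate argument of [13] and the isolation argument of [14], [15]. Random perturbation was used for bargaining on graphs in [7].

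Section II defines the solution concepts, and Section III gives the algorithm. Section IV states and proves the theorems. Section V applies them to task allocation and markets, and Section VI concludes.

## II. TRANSFERABLE UTILITY GAMES

A TU game $(N,v)$ has players $N=\{1,\dots,n\}$ and values $v(S)$ for $S\subseteq N$, with $v(\emptyset)=0$. We shift payoffs so that $v(\{i\})=0$, and we write $x(S)=\sum_{i\in S}x_i$.

**Definition 1.** A **list** is a family $\mathcal E$ of coalitions of size at least two that covers $N$. Let $\mathcal E^+$ be $\mathcal E$ together with the singletons. We require that every other non-empty coalition can be partitioned into members of $\mathcal E^+$ whose values sum to at least its own.

The family of all coalitions of size at least two is always a list. So is the set of buyer–seller pairs in an assignment game. Let $d_i$ be the number of members of $\mathcal E$ containing $i$, and put
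$$d=1+\max_i d_i,\qquad M=nd.$$
Then $|\mathcal E|\le M/2$.

**Definition 2.** A vector $x$ is **coalitionally rational** if its **slack** $s_x(S)=x(S)-v(S)$ is non-negative for all $S\in\mathcal E^+$, and hence for all $S\subseteq N$. A **core solution** is a pair $(x,\rho)$ in which $x$ is coalitionally rational, $\rho$ is a partition of $N$, and $s_x(S)=0$ for $S\in\rho$. The largest total value of a partition is denoted by $K_v$.

**Definition 3.** The **aspiration core** $\mathcal A(v)$ is the set of minimizers in
$$K^*=\min\{x(N): x\text{ is coalitionally rational}\}.$$
Weights $\lambda_S\ge0$, $S\in\mathcal E^+$, are **balanced** if $\sum_{S\ni i}\lambda_S=1$ for every $i$. By duality,
$$K^*=\max\Big\{\sum_S\lambda_Sv(S):\lambda\text{ is balanced}\Big\}.\tag{1}$$

**Definition 4.** The game has **margin** $\gamma>0$ if it has a core solution $(x,\rho)$ with $\rho\subseteq\mathcal E^+$ and $s_x(S)\ge\gamma$ for all $S\in\mathcal E^+\setminus\rho$.

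By strict complementarity [16], a game with a core solution has a positive margin exactly when (1) has a unique solution.

For $a\ge0$, let $e(S)=v(S)-a(S)$ be the **excess** of $S$. Define
$$X(a)=\sum_{S\in\mathcal E}\max\{e(S),0\},\qquad \Phi(a)=a(N)-K^*+X(a),$$
$$\Delta(a)=|a(N)-K^*|+X(a).$$
The **error** $\Delta(a)$ vanishes exactly on $\mathcal A(v)$.

**Proposition 1.** *We have $K^*\ge K_v$, with equality if and only if a core solution exists. In that case, the core solutions are the pairs $(x,\rho)$ with $x\in\mathcal A(v)$ and $\rho$ of value $K_v$. For every $a\ge0$, $\Phi(a)\ge0$ and $\Delta(a)\le\Phi(a)+2X(a)$.*

*Proof.* If $x$ is coalitionally rational and $\rho$ is a partition, then $x(N)\ge\sum_{S\in\rho}v(S)$. Equality holds exactly for core solutions, which proves the first two claims.

For each $S\in\mathcal E$ with $e(S)>0$, add $e(S)$ to one member of $S$. The result is coalitionally rational and has total $a(N)+X(a)$, so $\Phi\ge0$. Finally, $\Delta=|\Phi-X|+X$. ∎

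## III. PATIENT COALITION PROPOSAL ALGORITHM

Each player stores an aspiration $a_i$ and its current coalition. A player with zero aspiration who belongs to no larger coalition is regarded as forming $\{i\}$. A player in no formed coalition is **free**, so free players have positive aspirations.

Each player is activated by an independent Poisson clock of rate one. This amounts to uniform random activation, with $n$ activations per unit time on average.

> **Algorithm 1: Patient Coalition Proposal**
>
> **Input:** the list $\mathcal E$, its values, a grid width $\delta$, and a concession ratio $\theta>0$. Put $p_i=1/(d_i+\theta)$.
>
> **Whenever player $i$ is activated:**
>
> 1. Player $i$ draws a coalition $J$. Each $J\in\mathcal E$ containing $i$ has probability $p_i$, and $J=\{i\}$ has probability $\theta p_i$.
> 2. If $J\in\mathcal E$ and $a(J)+\delta\le v(J)$, then $a_i\leftarrow a_i+\delta$ (a *raise*). The formed coalitions meeting $J$ dissolve, and $J$ forms.
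> 3. If $J=\{i\}$ and $i$ is free, then $a_i\leftarrow a_i-\delta$ (a *concession*).

With $\theta=1$ and all coalitions listed, this is the algorithm of [3] with one change. There, a free player concedes after any unsuccessful draw. Here, it concedes only after drawing $\{i\}$.

## IV. ANALYSIS OF THE PATIENT COALITION PROPOSAL ALGORITHM

**Assumption 1.** The values $v(S)$, $S\in\mathcal E$, are multiples of $\delta$. They are at most $W$, a positive multiple of $\delta$.

**Definition 5.** A **state** $(a,\mathcal C)$ consists of a grid vector $a\in[0,W]^n$ and the family $\mathcal C\subseteq\mathcal E^+$ of formed coalitions. These are disjoint, cover the players with $a_i=0$, and satisfy $e(S)\ge0$. A coalition $S\in\mathcal E$ is **blocking** if $e(S)\ge\delta$. For $S\in\mathcal E^+$, put
$$\mu_S=\mathbf 1[S\in\mathcal C]+\theta^{-1}\mathbf 1[S\text{ is blocking}].$$

Under Assumption 1, Algorithm 1 is a finite Markov chain on these states, and core solutions are absorbing. Let $\tau$ be the first time the state is a core solution. For a function $f$ of the state, write $\langle f\rangle=\lim_{T\to\infty}T^{-1}\int_0^T\mathbb Ef\,dt$. We write $a^t$ for the aspiration vector at time $t$.

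### A. Convergence Cases

*1) Arbitrary games*

**Theorem 1.** *Let $0<\theta\le1$. Under Assumption 1, the following hold from any initial state.*

*(a) There is an absolute constant $C$ such that, at every time $t\ge8M^2W/\delta+(W/\delta)^2$,*
$$\mathbb E\,\Delta(a^t)\le\frac{CM^2\ln M}{\theta}\;\delta\ln\frac{2W}{\delta}.$$

*(b) The weights $\lambda_S=\langle\mu_S\rangle$ are balanced, and $\sum_S\lambda_Sv(S)\ge K^*-M\delta/(2\theta)$.*

*(c) Let $S\in\mathcal E^+$ and $x\in\mathcal A(v)$. Suppose every other member of $\mathcal E^+$ meeting $S$ has slack at least $\gamma>0$ at $x$. Then*
$$\big\langle\mathbf 1[S\in\mathcal C,\ a(S)=v(S)]\big\rangle\ge1-\frac{3M^2\delta}{\theta^2\gamma}.$$

Thus the aspirations and the coalition frequencies approximately solve a pair of dual programs. If (1) has a unique solution, strict complementarity shows that (c) applies to every coalition of weight one. For small $\delta$, these coalitions are in place almost all the time, even if the rest of the game never settles.

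*2) Games with non-empty core*

**Theorem 2.** *Let $0<\theta\le1$. Under Assumption 1, the following hold from any initial state.*

*(a) If the game has margin $\gamma\le W$ and $\delta\le\theta^2\gamma/(8nM^2)$, then*
$$\mathbb E\tau\le\frac{16\,nM^2W^2}{\theta^2\gamma\,\delta}.$$

*(b) If some core allocation lies on the grid, then $\mathbb E\tau\le C(n,\theta)(W/\delta)^2$, where $C(n,\theta)$ depends only on $n$ and $\theta$.*

For integer values, one can take $1/\delta=\lceil8nM^2/(\theta^2\gamma)\rceil$. The bound in (a) is then polynomial in $M$, $W$, $1/\gamma$ and $1/\theta$. Its order in $\delta$ is optimal, since $K_v/\delta$ raises are needed from $a=0$.

Without a margin, no bound polynomial in $M$ and $W/\delta$ holds for fixed rational $\theta$, unless $\mathrm{NP}=\mathrm{RP}$. To see this, give value $3$ to the triples of an instance of exact cover by 3-sets and value $0$ to all other coalitions. If an exact cover exists, the all-ones vector is a core allocation and every core partition is an exact cover.

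*3) Impatient players*

**Theorem 3.** *Let $\theta>1$, and let $1/\varepsilon$ be a positive integer with $\theta(1-5\varepsilon)\ge1+\varepsilon$. There are $c,\gamma>0$ with the following property. For every sufficiently large multiple $k$ of $1/\varepsilon$, there is an integer-valued game with $n=\Theta(k)$, $d=3$, values at most $K_v=k$, and margin $\gamma$. For any integer $U\ge k^2$, Algorithm 1 with $\delta=1/U$, started from $a=0$, satisfies both of the following with probability at least $1-e^{-ck}$:*

- *$a^t(N)\le(1-\varepsilon/2)K_v$ for all $t\le e^{ck}$;*
- *the total value of the formed coalitions, averaged over any unit interval in $[0,e^{ck}]$, is at most $3\varepsilon K_v$.*

Taking $U$ to be a large power of $k$ shows that neither Theorem 1(a) nor Theorem 2(a) has a polynomial analogue for any $\theta>1$.

**Theorem 4.** *Consider the symmetric, strictly convex game on eight players in which coalitions of sizes $1,\dots,8$ have values $0,1,3,6,10,15,112,800$. Run the original algorithm of [3] from $a=0$, with $1/\delta$ an integer. The probability that some aspiration reaches $16$ within $t$ activations is at most $10(t+1)(8/9)^{1/\delta}$.*

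Core allocations of this game total $800$, so the original algorithm needs time exponential in $1/\delta$. The equal split gives margin $100$. Hence Algorithm 1 with $\theta=1$ needs only $O(1/\delta)$ expected time as $\delta\to0$.

The remaining subsections prove these theorems. In Subsections B–D we assume $0<\theta\le1$ and measure all payoffs, including $\gamma$, in units of $\delta$. We write $w=W/\delta$ and $p(S)=\sum_{i\in S}p_i\ge|S|/d$. The generator of the chain is $\mathcal G$. Its total transition rate is at most $n$.

### B. The Drift Inequality

For $y\in\mathbb R^n$, put $V_y(a)=\sum_i(a_i-y_i)^2/(2p_i)$.

**Proposition 2.** *In every state,*
$$\mathcal GV_y\le\frac M2-\theta\Big[\Phi(a)+K^*-y(N)+\sum_{S\in\mathcal E^+}\mu_Ss_y(S)\Big].\tag{2}$$

*Proof.* Let $z=a-y$, and let $F$ be the set of free players. Player $i$ raises at rate $p_i$ through each blocking coalition containing it, and concedes at rate $\theta p_i$ if it is free. Hence
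$$\mathcal GV_y=\sum_{S\text{ blocking}}\ \sum_{i\in S}\big(z_i+\tfrac12\big)+\theta\sum_{i\in F}\big(-z_i+\tfrac12\big).$$
The constant terms total at most $M/2$. Since $z(F)=z(N)-\sum_{S\in\mathcal C}z(S)$, the linear terms total
$$\theta\Big[\sum_S\mu_Sz(S)-z(N)\Big].$$
Now $z(S)=-e(S)-s_y(S)$. Formed coalitions have $e(S)\ge0$, so $\sum_S\mu_Se(S)\ge X(a)/\theta\ge X(a)$. Substitution gives (2). ∎

Let $x\in\mathcal A(v)$. Then (2) becomes
$$\mathcal GV_x\le\frac M2-\theta\Big[\Phi(a)+\sum_S\mu_Ss_x(S)\Big],\tag{3}$$
and every term in the bracket is non-negative. Minimality gives $x\in[0,w]^n$, so $0\le V_x\le Mw^2/2$. By Dynkin's formula, for all $s\ge0$ and $T>0$,
$$\frac1T\int_s^{s+T}\mathbb E\Big[\Phi+\sum_S\mu_Ss_x(S)\Big]dt\le\frac M{2\theta}\Big(1+\frac{w^2}T\Big).\tag{4}$$

### C. Approaching the Aspiration Core

We first bound the excesses.

**Proposition 3.** *For $t\ge t_0:=8M^2w$, we have $\mathbb EX(a^t)\le8M^2\ln(33M^2)$.*

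*Proof.* Fix $S\in\mathcal E$. Put $\beta=1/(8M)$ and
$$\psi=(1+\beta)^{e(S)}\big(1-2\beta^2\,\mathbf 1[S\in\mathcal C]\big).$$

Suppose $e(S)\ge1$ and $S\notin\mathcal C$. Only concessions by members of $S$ increase $\psi$, and they occur at rate at most $p(S)$. The coalition $S$ forms at rate $p(S)$. Therefore
$$\frac{\mathcal G\psi}{\psi}\le p(S)\Big(\beta+\frac{1-2\beta^2}{1+\beta}-1\Big)=-\frac{p(S)\beta^2}{1+\beta}\le-\frac{\beta^2}d.$$

Suppose $e(S)\ge1$ and $S\in\mathcal C$. No member concedes. A proposal of $S$ divides $\psi$ by $1+\beta$, and any other transition multiplies it by at most $1+4\beta^2$. Therefore
$$\frac{\mathcal G\psi}\psi\le-\frac\beta d+4n\beta^2=-\frac\beta{2d}\le-\frac{\beta^2}d.$$

If $e(S)\le0$, then $\psi\le1$ and each transition increases $\psi$ by at most $\beta$.

In all cases, $\mathcal G\psi\le-\beta^2\psi/d+2n\beta$. Thus, at time $t\ge t_0$,
$$\mathbb E\psi\le\exp(\beta w-\beta^2t/d)+2M/\beta\le1+16M^2.$$
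Since $(1+\beta)^{\max\{e(S),0\}}\le1+2\psi$, Jensen's inequality gives
$$\mathbb E\max\{e(S),0\}\le16M\ln(33M^2).$$
Summing over the at most $M/2$ members of $\mathcal E$ completes the proof. ∎

*Proof of Theorem 1(a).* Let $g(u)=\mathbb E\Phi(a^u)$, and fix $t\ge t_0+w^2$. Following [13], we use the process's own past as the comparison point.

For $y\ge0$, we have $K^*-y(N)=X(y)-\Phi(y)$ and $\sum_S\mu_Ss_y(S)\ge-(1+1/\theta)X(y)$. Hence (2) gives
$$\mathcal GV_y\le M/2+X(y)-\theta\big(\Phi(a)-\Phi(y)\big).$$
For $1\le r\le w^2$, condition on the state at time $t-r$ and take $y=a^{t-r}$. Then $V_y$ starts at zero and remains non-negative. Dynkin's formula and Proposition 3 yield
$$A(r):=\frac1r\int_{t-r}^tg(u)\,du\le g(t-r)+b,\qquad b=\frac{M/2+8M^2\ln(33M^2)}\theta.$$
It follows that $rA'(r)=g(t-r)-A(r)\ge-b$, so
$$A(1)\le A(w^2)+2b\ln w.$$

By (4), $A(w^2)\le M/\theta$. A transition changes $\Phi$ by at most $d$, so $|g'|\le M$ and $g(t)\le A(1)+M$. The claim now follows from $\Delta\le\Phi+2X$ and Proposition 3. ∎

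*Proof of Theorem 1(b).* We have
$$\mathcal Ga_i=\theta p_i\Big(\sum_{S\ni i}\mu_S-1\Big).$$
Since $a_i$ is bounded, $\langle\mathcal Ga_i\rangle=0$, so $\lambda$ is balanced. For $x\in\mathcal A(v)$, it follows that $\sum_S\lambda_Sv(S)=K^*-\sum_S\lambda_Ss_x(S)$. The last sum is at most $M/(2\theta)$ by (4). ∎

### D. Exact Absorption

Inequality (3) controls the coalitions that should not form. A second potential controls those that should. For $S\in\mathcal E^+$, define
$$h_S=|e(S)|+\begin{cases}0,&S\in\mathcal C,\\1,&S\notin\mathcal C,\ e(S)\ge1,\\3,&S\notin\mathcal C,\ e(S)\le0.\end{cases}$$
Then $h_S=0$ exactly when $S$ is formed and $a(S)=v(S)$. Call a state **quiet at $S$** if no other member of $\mathcal E^+$ meeting $S$ is formed or blocking.

**Proposition 4.** *In a state that is quiet at $S$, $\mathcal Gh_S\le-(\theta/d)\,\mathbf 1[h_S>0]$.*

*Proof.* Only proposals of $S$ and concessions by its members can change $h_S$. If $S\notin\mathcal C$, all its members are free. There are four cases.

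- If $S\in\mathcal C$ and $e(S)=0$, no transition changes $h_S$.
- If $S\in\mathcal C$ and $e(S)\ge1$, then $h_S$ falls by one at rate $p(S)$.
- If $S\notin\mathcal C$ and $e(S)\ge1$, then $h_S$ falls by two at rate $p(S)$ and rises by one at rate $\theta p(S)$.
- If $S\notin\mathcal C$ and $e(S)\le0$, concessions occur at rate $\theta p(S)$, and each lowers $h_S$ by at least one. ∎

*Proof of Theorem 1(c).* Let $f_0$ be the expected long-run fraction of time in states that are not quiet at $S$. By (4), $f_0\le M/(2\theta\gamma)$.

Let $f=\langle\mathbf 1[h_S>0]\rangle$. Every state has $\mathcal Gh_S\le4n$, so
$$0=\langle\mathcal Gh_S\rangle\le-(\theta/d)(f-f_0)+4nf_0.$$
Therefore $f\le(1+4M/\theta)f_0\le3M^2/(\theta^2\gamma)$. ∎

*Proof of Theorem 2(a).* Let $(x,\rho)$ have margin $\gamma$. Put
$$H=\sum_{S\in\rho}h_S,\qquad\kappa=\frac{\theta\gamma}{8n^2},\qquad\zeta=\frac{\kappa\theta}d=\frac{\theta^2\gamma}{8nM},\qquad Q=V_x+\kappa H.$$
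The hypothesis on the grid says that $\zeta\ge M$. Consider a state that is not a core solution.

First, suppose some coalition outside $\rho$ is formed or blocking. By (3), $\mathcal GV_x\le M/2-\theta\gamma$. A transition changes $H$ by at most $3n+1$, so $\mathcal GH\le4n^2$. Thus
$$\mathcal GQ\le M/2-\theta\gamma/2\le M/2-\zeta.$$

Otherwise, the state is quiet at every block of $\rho$. Also $H>0$, since $H=0$ would make the state a core solution. Proposition 4 and (3) again give $\mathcal GQ\le M/2-\zeta$.

Hence $\mathcal GQ\le-\zeta/2$ until time $\tau$. For $S\in\rho$, both $a(S)$ and $v(S)$ lie in $[0,|S|w]$, so $H\le4nw$. Applying Dynkin's formula at $\min\{\tau,t\}$ and letting $t\to\infty$ gives
$$\mathbb E\tau\le\frac{Mw^2+8\kappa nw}\zeta=\frac{8nM^2w^2}{\theta^2\gamma}+\frac{8Mw}\theta\le\frac{16nM^2w^2}{\theta^2\gamma}.\qquad∎$$

*Proof of Theorem 2(b).* Constants in this proof depend only on $n$ and $\theta$. We use two facts about a non-empty polyhedron with an integer constraint matrix.

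- The distance of a point from the polyhedron is at most a constant times its largest constraint violation [17].
- If the polyhedron contains an integer point, each of its points is within constant distance of an integer point of the polyhedron [18].

Both constants depend only on the matrix.

By (4) and Proposition 3, the time average of $\mathbb E\Delta$ over $[t_0,t_0+w^2]$ is bounded by a constant. So, with probability at least $1/2$, the process comes within constant distance of some integer point $x\in\mathcal A(v)$ by time $t_0+w^2$.

From there we use the steering sequence of [3]. If a coalition is blocking, one of its members has $a_i<x_i$; let that member propose it. If none is blocking and $a(N)>K^*$, some free player has $a_i>x_i$, because $a(S)\le x(S)$ for formed $S$; let that player concede. Each move reduces $\|a-x\|_1$ by one, so $a$ enters $\mathcal A(v)$ after boundedly many moves.

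Now fix an optimal partition $\rho\subseteq\mathcal E^+$. While a free player remains, let it concede and then propose its block of $\rho$. This restores $a$, and each block is used at most once. The final state is a core solution.

Every move has rate at least $\theta/d$, so the whole sequence occurs within one time unit with probability bounded below. Repeating over periods of length $t_0+w^2+1$ proves the claim. ∎

### E. Beyond the Threshold

*Proof of Theorem 3.* Put
$$\ell=\frac2{\varepsilon^2},\qquad p=\frac1{2+\theta},\qquad\omega=\frac\varepsilon{\ell+3},\qquad\eta=\frac{\varepsilon p\omega}6.$$
There are $k$ disjoint **teams**, each with one leader, $\ell$ workers, and value $1$. The set of all leaders is the **club**, with value $(1-\varepsilon)k$. These $k+1$ coalitions form $\mathcal E$, and all others have value zero.

Paying $1-\varepsilon/2$ to each leader and $\varepsilon/(2\ell)$ to each worker gives margin $\gamma=\varepsilon/(2\ell)$. Leaders have $p_i=p$, and workers have $p_i>p$.

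We show that the club keeps breaking the teams, which holds the workers' aspirations near zero. In units of $\delta$, a team is worth $U$ and the club is worth $Y_0=(1-\varepsilon)kU$. Let $Y$ be the total aspiration of the leaders. A *formation* means any successful proposal, including one of a coalition that is already formed.

**Step 1: Concentration.** Consider two groups of counting processes.

- The first counts each player's raises, each player's concessions, and each team's formations. These have intensity at most $\ell+1$.
- The second counts all raises by leaders, their raises through teams, their concessions, all team formations, club formations, and dissolutions of the club by a team. These have intensity at most $n=(\ell+1)k$.

Let $\mathcal R$ be the event that each count is within $\eta k$ of its integrated intensity on all subintervals of $[0,e^{ck}]$ of length at most $k$ (first group) or at most $1$ (second group).

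Divide time into blocks of length $k$ or $1$, respectively. The integrated intensity in a block is at most $n$. By Bernstein's inequality for counting processes [19], the compensated count moves by $z$ from its value at the start of the block with probability at most
$$2\exp\big(-z^2/(2n+2z/3)\big).$$
Take $z=\eta k/3$, and note that each relevant interval meets at most two blocks. A union bound gives $\mathbb P(\mathcal R)\ge1-e^{-ck}$ for small $c>0$ and large $k$. From now on, assume $\mathcal R$.

**Step 2: Estimates up to a stopping time.** Let $\sigma$ be the first time that one of the following occurs:

- (A) a worker's aspiration reaches $3k$, or a leader's reaches $U+3k$;
- (B) time $\omega$ has passed since the last club formation, or since time zero if there has been none.

The following hold up to time $\min\{\sigma,e^{ck}\}$, for large $k$ and uniformly in $U\ge k^2$.

(i) *The leaders raise at most $k$ times in any interval of length at most $\omega$, and $Y\le Y_0+k$.* The count is at most $(\omega+\eta)k\le k$. Moreover, $Y\le Y_0$ initially and just after each club formation.

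(ii) *At least $\varepsilon k/2$ teams are blocking.* The leader of a non-blocking team has aspiration at least $U-3k\ell$. So at most $(Y_0+k)/(U-3k\ell)\le(1-\varepsilon/2)k$ teams are non-blocking.

(iii) *In an interval of length $u\in[\omega/2,1]$, the club is formed for a total time $u'\le2\varepsilon u$.* By (ii), a formed club is dissolved at rate at least $(\varepsilon k/2)\ell p=kp/\varepsilon$. It forms at rate at most $kp$. Dissolutions exceed formations by at most one, so
$$kpu'/\varepsilon-\eta k\le1+kpu+\eta k.$$
This gives $u'\le\varepsilon(u+3\eta/p)\le2\varepsilon u$.

(iv) *At most $\varepsilon k$ teams are formed at any time. In an interval of length $k$, each team is formed for a total time at most $\varepsilon k$.* A club formation dissolves every team, so a team survives at most $\omega$ after its latest formation. The two quantities are therefore at most $(\ell+1)k\omega+\eta k$ and $\omega(1+(\ell+1)k+\eta k)$. Both are at most $\varepsilon k$.

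**Step 3: Event (A) does not occur at $\sigma\le e^{ck}$.** Suppose player $i$ causes (A). It raises at most $2k$ times in an interval of length $k$. Hence $\sigma>k$, and throughout $[\sigma-k,\sigma]$ its aspiration is at least $k$ if it is a worker, or $U+k$ if it is a leader.

In the latter case its team is not blocking. In both cases, its raise intensity is at most $p_i$. By (iii) and (iv), it is free for a total time at least $(1-3\varepsilon)k$. Its net change over the interval is therefore at most
$$p_ik\big(1-\theta(1-3\varepsilon)\big)+2\eta k\le-\varepsilon pk+2\eta k<0.$$
This contradicts its first reaching the threshold at $\sigma$.

**Step 4: Event (B) does not occur at $\sigma\le e^{ck}$.** Suppose it does, and put $s=\sigma-\omega$. Then $Y(s)\le Y_0$, and the club does not form in $(s,\sigma]$.

The club's formation intensity is $kp\,\mathbf 1[Y<Y_0]$. So the time spent with $Y<Y_0$ in this interval is at most $\eta/p<\omega/2$. Hence there is $t\le\sigma$ with $u=t-s\ge\omega/2$ and $Y(t)\ge Y_0$.

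By (i), $Y\ge Y_0-k$ on $[s,t]$. Thus at least $(Y_0-k)/(U+3k)\ge(1-2\varepsilon)k$ leaders have positive aspirations. By (iv), at least $(1-3\varepsilon)k$ of them are free whenever the club is not formed. By (iii), the integrated intensity of the leaders' concessions is at least
$$\theta p(1-3\varepsilon)k\,(1-2\varepsilon)u\ge(1+\varepsilon)pku.$$
All their raises in $(s,t]$ come through teams, at intensity at most $pk$. Therefore
$$Y(t)-Y(s)\le-\varepsilon pk\omega/2+2\eta k<0,$$
which contradicts $Y(t)\ge Y_0\ge Y(s)$.

It follows that $\sigma>e^{ck}$ on $\mathcal R$. In the original units, (i) and the bound on the workers give
$$a^t(N)\le(1-\varepsilon)k+1+3\ell\le(1-\varepsilon/2)k.$$
The bound on the value of the formed coalitions follows from (iii) and (iv). ∎

*Proof of Theorem 4.* At each activation, the original algorithm selects one of the $1024$ pairs $(j,J)$ with $j\in J$, uniformly at random. Let $\sigma$ be the first activation at which an aspiration reaches $16$. Before $\sigma$, every coalition of size at least seven is blocking.

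Let $\chi_i$ indicate that $i$ belongs to a formed non-singleton coalition, and put
$$\psi_i=(9/8)^{(a_i-15)/\delta}\,(7/6)^{\chi_i}.$$
Suppose $a_i\ge15$. Then no coalition of size at most six containing $i$ is blocking. We sum the relative changes in $\psi_i$ over all pairs.

If $\chi_i=1$, eight pairs raise $a_i$. Seven pairs form $N\setminus\{i\}$ and free player $i$. No other pair increases $\psi_i$. The sum is at most $8\cdot\frac18-7\cdot\frac17=0$.

If $\chi_i=0$, eight pairs raise $a_i$ and attach $i$. Another $49$ attach $i$ without a raise, and $120$ make $i$ concede. The sum is
$$8\cdot\tfrac5{16}+\tfrac{49}6-\tfrac{120}9<0.$$

If instead $a_i<15$, the next value of $\psi_i$ is at most $7/6$.

Thus $\sum_i\psi_i$ starts at no more than $8$ and, before $\sigma$, gains at most $28/3$ per activation in expectation. Its expectation at $\min\{t,\sigma\}$ is at most $10(t+1)$. At $\sigma$ it is at least $(9/8)^{1/\delta}$. Markov's inequality finishes the proof. ∎

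## V. ILLUSTRATIVE EXAMPLES

### A. Task Allocation with Noisy Values

Let the players be agents and tasks, and let each listed coalition contain one task and at most $r$ agents. For fixed $r$, $M$ is polynomial in $n$. Unlike in the simulations of [3], tasks here are active players, and their aspirations act as prices.

The next result holds for any list. It shows that, under independent noise, a game is unlikely to have a core solution but no usable margin.

**Proposition 5.** *Let the values $v(S)$, $S\in\mathcal E$, be independent and supported on the grid points of $(0,W]$, each point having probability at most $\phi\delta$. Let all other values be zero. Let $0<\alpha<1$ and $\gamma=\alpha/(n^2M\phi)$, and suppose $\delta\le\gamma$. With probability at least $1-\alpha$, the game either has no core solution or has margin $\gamma$.*

*Proof.* Fix $S\in\mathcal E$ and all other values. Let $K^*(u)$ be the optimum in (1) when $v(S)=u$. The function $K^*(u)-u$ is continuous and non-increasing, and it tends to infinity as $u\to-\infty$. Its minimizers, if any, form a half-line $[b_S,\infty)$, where $b_S$ depends only on the other values.

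Put $q=n^2\gamma$. The event $v(S)\in[b_S,b_S+q)$ has probability at most $2\phi q$. So, with probability at least $1-M\phi q=1-\alpha$, it occurs for no $S$. Assume this, and suppose $(x,\rho)$ is a core solution with $\rho\subseteq\mathcal E^+$.

For a non-singleton block $S$, the partition $\rho$ shows that $K^*(u)\ge K^*+u-v(S)$. Hence $v(S)$ is a minimizer, and so $v(S)\ge b_S+q$. Lowering $v(S)$ by $q$ therefore lowers $K^*$ by $q$.

Take a vector in the aspiration core of the lowered game, and add $q/|S|$ to each member of $S$. The result lies in $\mathcal A(v)$ and has slack at least $q/n$ on every other member of $\mathcal E^+$ meeting $S$.

Average these vectors over the non-singleton blocks. Every member of $\mathcal E^+\setminus\rho$ meets such a block, because listed values are positive and singleton blocks receive zero. The average therefore has margin $q/n^2=\gamma$. ∎

In the second case of Proposition 5, Theorem 2(a) applies when $\theta=1$ and $\delta\le\gamma/(8nM^2)$. It gives
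$$\mathbb E\tau\le\frac{16\,n^3M^3\phi W^2}{\alpha\delta}.$$

### B. Markets with Arbitrary Values

Some lists have a core solution for every choice of values [20]. Examples are the edges of a bipartite graph [21] and the connected subsets of a tree [22].

Take such a list, with arbitrary positive integer values and possibly with ties. Let $1/\xi\ge n$ be an integer, and let $\delta$ divide $\xi$. Before negotiating, each listed coalition adds to its value an independent bonus, uniform on the grid points of $(0,\xi]$. Proposition 5 then applies with $\phi=1/\xi$.

Choose $\theta=1$ and the largest such $\delta$ allowed by Theorem 2(a). With probability at least $1-\alpha$ over the bonuses, the dynamics stop in expected time polynomial in $M$, $W$, $1/\xi$ and $1/\alpha$.

The bonuses of any partition total at most $n\xi/2<1$, so the final partition is exactly optimal for the original values. After each block scales its payoffs down to its original value, no coalition can gain more than $n\xi/2$. This covers heterogeneous assignment markets, with no market-wide signal.

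### C. An Empty Core

In the three-player majority game, every coalition of at least two players is worth $1$. List the three pairs. Then $K_v=1$, $K^*=3/2$, and $\mathcal A(v)=\{(\frac12,\frac12,\frac12)\}$.

The pairs keep forming and dissolving, but for $\theta\le1$ and small $\delta$, Theorem 1 places every aspiration near $\frac12$. The total aspiration approaches $K^*$, which exceeds the attainable welfare. It should therefore not be read as a welfare guarantee when the core is empty.

## VI. CONCLUSION

The ratio between conceding and searching determines whether these coalition proposal dynamics are efficient in the worst case. When it is at most one, the aspirations approximate the aspiration core in every game with values on the grid. With a margin and a fine enough grid, the players also reach an exact core solution in expected time polynomial in the list size, the number of grid levels, and $1/\theta$. Every ratio above one admits exponentially long delays. Two questions remain open here: how much welfare the formed coalitions realize when the core is empty, and what survives when dissolution messages are lost.
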